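# Robust regression with subgaussian rates when the covariance is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a fast algorithm for linear regression with heavy tails and adversarial outliers that does not use the covariance matrix of the design. Let $\kappa$ be the condition number of this matrix, and let $s$ bound both the number of outliers and $\log(1/\delta)$. For any fixed $\eta>0$, from $N\gtrsim d+\kappa s$ observations, the excess risk is at most $(1+\eta)\sigma^2d/N+O(\sigma^2\kappa s/N)$ with probability $1-\delta$. The dimension is thus multiplied neither by $\kappa$ nor by a logarithm, and it has the same constant as for least squares. The design needs only $p>2$ moments, and the noise may depend on it. We also show how to remove the largest eigenvalues from $\kappa$, and we prove a low-degree lower bound that matches the cost of the outliers.

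## 1 Introduction

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ be a random pair, and let $\beta^*$ minimize the risk $\ell(\beta)=\mathbb E(Y-\langle\beta,X\rangle)^2$. We observe $N$ independent copies of $(X,Y)$ after an adversary has modified those indexed by a set $\mathcal O$. Write
$$\Sigma=\mathbb EXX^\top,\qquad \xi=Y-\langle\beta^*,X\rangle,\qquad \Gamma=\Sigma^{-1/2}\,\mathbb E[\xi^2XX^\top]\,\Sigma^{-1/2}.$$
Let $\kappa$ be the condition number of $\Sigma$, let $\sigma^2\ge\|\Gamma\|$, and put $\varepsilon=|\mathcal O|/N$. For a confidence level $1-\delta$, fix a number $s\ge|\mathcal O|\vee\log(1/\delta)$.

The subgaussian rate for the excess risk is $\sigma^2(d+s)/N$. Median-of-means estimators reach rates of this type under weak moment assumptions [17, 20], but no efficient way to compute them is known. Sum-of-squares methods run in polynomial time, for heavy tails [7] and for outliers [2]. They need certifiable moment bounds, and [2] needs at least of order $d^2$ observations. Depersin [9] gave a spectral algorithm that needs only an $L_4$–$L_2$ equivalence. With $K\gtrsim d\vee s$ blocks, its excess risk is $O(\sigma^2K/N)$, and each of its logarithmically many iterations costs $\tilde O(Nd+K^2d)$. It requires $\Sigma$ to be known, which [9] identifies as its main limitation.

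Later fast algorithms dispense with $\Sigma$ at a price. Oliveira, Rico and Thompson [25] treat the setting of [9]. They need $N\gtrsim\kappa^2(d\log d+s)$, and their Euclidean bound gives an excess risk of order $\kappa^2\sigma^2(d+s)/N$. For independent noise, Pensia, Jog and Loh [26] handle bounded $\kappa$ with $d\log d$ in place of $d$. The algorithms of [5, 16] have excess risk $O(\sigma^2\kappa^2\varepsilon)$ from $\tilde O(d/\varepsilon)$ observations when $\kappa^2\varepsilon\lesssim1$.

Jambulapati, Li, Schramm and Tian [16] also reach $O(\sigma^2\kappa\varepsilon)$ when $\kappa\varepsilon\lesssim1$, but from $\tilde O(d^2/\varepsilon^3+d/\varepsilon^4)$ observations. They asked whether this increase in sample size is necessary. Adil, Błasiok, Chen and Sridharan [1] recently reduced it to $\tilde O(d/\varepsilon^4)$. Their result is for Gaussian design, independent noise with four moments, and success probability $9/10$.

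Our main result shows that no increase is needed, under assumptions weaker than those of [9] (see Setting 1).

**Theorem 1.** *Grant Setting 1, and let $\eta\in(0,1)$ and $\delta\in(0,1/e]$. There is a constant $B=B(p,\gamma,\eta)$ such that, if*
$$B\Big(\kappa s\ \vee\ N(d/N)^{p/2}\Big)\le K\le N/B\tag{1}$$
*and $T\ge B\log(2+N\|\beta^*\|_\Sigma/\sigma)$, then Algorithm 1 with $K$ blocks and $T$ iterations returns $\hat\beta$ satisfying, with probability at least $1-\delta$,*
$$\sqrt{\ell(\hat\beta)-\ell(\beta^*)}\le(1+\eta)\left(\sqrt{\frac{\operatorname{Tr}\Gamma}{N}}+12\,\sigma\sqrt{\frac KN}\right).$$
*The algorithm is not given $\Sigma$, $\Gamma$ or $\sigma$. Given any $\bar\kappa\in[\kappa,K]$, for instance $\bar\kappa=K$, each iteration costs*
$$O(Nd)+\tilde O\Big((K+d)\,d\,\big(\sqrt{\bar\kappa}+\min\{d,\log(T/\delta)\}\big)\Big).$$

Costs count operations on real numbers. In our bounds, $\tilde O$ hides powers of $\log(Kd)$ and constants depending on $(p,\gamma,\eta)$.

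We have $\operatorname{Tr}\Gamma\le\sigma^2d$ and $N(d/N)^{p/2}=d\,(d/N)^{p/2-1}$. Apply the theorem with $\eta/10$ and the smallest admissible $K$. For some $C=C(p,\gamma,\eta)$, this gives
$$\ell(\hat\beta)-\ell(\beta^*)\le\frac{\operatorname{Tr}\Gamma+\eta\sigma^2d+C\sigma^2\kappa s}{N}\qquad\text{as soon as}\qquad N\ge C(d+\kappa s).\tag{2}$$
If only an upper bound on $\kappa$ is available to choose $K$, it replaces $\kappa$ in (2).

When $\Sigma$ is known, a change of coordinates gives $\kappa=1$. Theorem 1 then recovers the guarantee of [9], whose proof also requires $N/K$ to be large, with fewer moments and fewer blocks. When $\Sigma$ is unknown, the subgaussian rate persists as long as $\kappa s\lesssim d$. The leading term $\operatorname{Tr}\Gamma/N$ is the asymptotic risk of least squares. For independent Gaussian noise it equals $\sigma^2d/N$, which is a lower bound on the minimax risk [22]. An analogous sharp constant for mean estimation is due to Lee and Valiant [18].

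By (2), when $\kappa\varepsilon\lesssim1$, the excess risk $O(\sigma^2\kappa\varepsilon)$ is reached from $O(d/(\kappa\varepsilon))$ observations. For fixed $\delta$ the time is $Nd\sqrt\kappa$ up to logarithms. This answers the question of [16], and the sample size is needed even without outliers.

The proof rests on three tools.

- **A one-sided margin.** As in [6, 9, 19], we descend along a direction with which most block gradients agree. We measure agreement by a mean trimmed from above only, so the best direction solves a linear program. Honest points of large leverage can only raise this margin in the direction of $\beta^*$, so they need not be counted as outliers. Outliers are controlled by a Euclidean filter [12], and they pay the factor $\kappa$ once, as in [16].
- **A norm in place of a matrix.** The descent needs only a computable norm equivalent to $\|\cdot\|_\Sigma$, not an estimate of $\Sigma$. We use the empirical $L_1$ norm of filtered covariates. Filtering covariates before using an $L_1$ criterion is an idea of [26].
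- **Fewer blocks than dimensions.** The VC argument of [9] forces $K\gtrsim d$. We replace it by PAC-Bayesian smoothing [4, 24] and by Talagrand's convex distance. The latter converts a high confidence level into a few extra outliers, in the spirit of [8].

Section 2 contains the assumptions and the stochastic lemmas, and Section 3 the algorithm and its analysis. Section 4 examines the factor $\kappa$. The remaining proofs are in Section 6.

## 2 Assumptions and preliminary stochastic results

### 2.1 Assumptions

We write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, so that $\ell(\beta)-\ell(\beta^*)=\|\beta-\beta^*\|_\Sigma^2$. Matrix norms are operator norms.

**Setting 1.** The pairs $(X_i,Y_i)_{i\le N}$ are independent copies of a square-integrable pair $(X,Y)$ such that:

1. $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and $\kappa=\lambda_1/\lambda_d$;
2. for some $\sigma>0$ and all $u$, $\ \mathbb E\,\xi^2\langle u,X\rangle^2\le\sigma^2\|u\|_\Sigma^2$;
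3. for some known $p\in(2,4]$ and $\gamma\ge1$, and all $u$, $\ (\mathbb E|\langle u,X\rangle|^p)^{2/p}\le\gamma\|u\|_\Sigma^2$.

We observe $(\tilde X_i,\tilde Y_i)_{i\le N}$, which agrees with the clean sample outside a set $\mathcal O$ of size at most $s$. Both $\mathcal O$ and the modified values may depend on the whole clean sample.

The setting of [9] is the case $p=4$ with $\Sigma$ known.

### 2.2 Bounds on three stochastic processes

Fix the constants
$$c_0=\tfrac14\big(\tfrac3{4\gamma}\big)^{p/(p-2)},\qquad L=\frac{2\cdot10^6}{c_0^2},\qquad \alpha=\frac\eta{1000L},\qquad \tau=10^{-8}\alpha^4.$$
The integer $B$ is taken large enough in terms of these, and (1) is assumed. It implies $d/N\le B^{-4/p}\le1/B$, so $n:=K\vee Bd$ is at most $N$.

Take disjoint blocks $I_1,\dots,I_K$ of size $m=\lfloor N/K\rfloor$. A block is *corrupted* if it meets $\mathcal O$. Define
$$U_k=\frac1m\sum_{i\in I_k}\xi_iX_i,\qquad \Sigma_k=\frac1m\sum_{i\in I_k}X_iX_i^\top,\qquad r=(1+\alpha)\left(\sqrt{\frac{\operatorname{Tr}\Gamma}{mK}}+\frac{12\sigma}{\sqrt m}\right).$$

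**Lemma 1 (multiplier process).** *The following event $\mathcal E$ has probability at least $1-e^{-3s}$. There is $h\in[0,1]^K$, equal to $1$ on corrupted blocks, with $\|h\|_2^2\le13s+4\log(2/\alpha)$ and*
$$\frac1K\sum_k(1-h_k)|\langle U_k,u\rangle|\le r\|u\|_\Sigma\quad\text{for all }u.$$

**Lemma 2 (quadratic process).** *The following event $\mathcal B$ has probability at least $1-e^{-3s}$. For every $u,v$, all but at most $\tau K/2$ blocks are uncorrupted and satisfy*
$$|u^\top\Sigma_kv-\langle u,v\rangle_\Sigma|\le\tau\|u\|_\Sigma\|v\|_\Sigma.$$

We call these blocks *regular* for $(u,v)$.

**Lemma 3 (design process).** *The event $\mathcal A$ on which both statements below hold has probability at least $1-2e^{-3s}$.*

*(a) For every $u$, at least $2c_0n$ indices $i\le n$ outside $\mathcal O$ satisfy $|\langle X_i,u\rangle|\ge\|u\|_\Sigma/2$.*

*(b) There is $h'\in[0,1]^n$, equal to $1$ on outliers, with $\|h'\|_2^2\le16s$ and $\frac1n\sum_{i\le n}(1-h_i')|\langle X_i,u\rangle|\le26\|u\|_\Sigma$ for all $u$.*

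**Throughout Section 3 we work on $\mathcal A\cap\mathcal B\cap\mathcal E$.**

## 3 Analysis of the algorithm

The only spectral step is the following filter. It is a variant of known filters [12, 14] that needs no scale as input.

**Lemma 4.** *Let $z_1,\dots,z_M\in\mathbb R^d$ and $0<\varphi\le1/24$. In time $Md\min\{d,\log(e/\delta')\}\operatorname{polylog}(Md)$, the procedure $\mathtt{Filter}(z;\varphi)$ of the Appendix returns $w\in[0,1]^M$ and $a\ge0$ such that, with probability at least $1-\delta'$ over its coins:*

- *$\sum_k(1-w_k)\le24\varphi M$ and $\|\frac1M\sum_kw_kz_kz_k^\top\|\le a^2$;*
- *$a\le400R$ whenever $R>0$ is such that, for each Euclidean unit vector $u$, at most $\varphi M$ indices have $|\langle z_k,u\rangle|>R$.*

We call it $T+1$ times with $\delta'=\delta/(3T+3)$, and assume from now on that all calls succeed.

The first call is $(\omega,a_0)=\mathtt{Filter}((\tilde X_i)_{i\le n};c_0/24)$. It defines
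$$x_i=\frac{2\omega_i}{c_0}\tilde X_i,\qquad \|v\|_{\rm f}=\frac1n\sum_{i\le n}|\langle x_i,v\rangle|,\qquad b=\frac{2a_0}{c_0}.$$
At a point $\beta$, we compute
$$Z_k=\frac1m\sum_{i\in I_k}(\tilde Y_i-\langle\beta,\tilde X_i\rangle)\tilde X_i,\qquad (w,a)=\mathtt{Filter}((Z_k)_{k\le K};\tau).$$
On an uncorrupted block, $Z_k=U_k+\Sigma_k(\beta^*-\beta)$. The *margin* of a direction $v$ is
$$\mathsf M_\beta(v)=\min\Big\{\frac1K\sum_ky_k\langle Z_k,v\rangle:\ 0\le y\le w,\ \sum_k(w_k-y_k)\le\alpha K\Big\}.$$
It is concave and positively homogeneous in $v$, and it is evaluated by sorting. Let $\mathsf M^*_\beta=\max\{\mathsf M_\beta(v):\|v\|_{\rm f}\le1\}$.

> **Algorithm 1: margin descent.** Input: the data, $K$, $T$, $\bar\kappa$, $\delta$, $\eta$.
> 1. Compute $\|\cdot\|_{\rm f}$ and $b$. Set $\beta_0=0$.
> 2. For $t=0,\dots,T-1$: filter the $Z_k$ at $\beta_t$, compute a direction $v_t$ by Lemma 7, and set $\theta_t=\mathsf M_{\beta_t}(v_t)$ and $\beta_{t+1}=\beta_t+\theta_tv_t$.
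> 3. Return the iterate $\beta_t$, $t<T$, with the smallest $\theta_t$.

Put $\rho(\beta)=r+\|\beta-\beta^*\|_\Sigma$ and $\rho_t=\rho(\beta_t)$. A small step certifies that the iterate is accurate, and a large step makes progress.

**Theorem 2.** *There is a point $\beta^\circ$ with $\|\beta^\circ-\beta^*\|_\Sigma\le2r$ such that, at every iteration:*

*(a) $(1-3L\alpha)\rho_t\le2r+4L\theta_t$;*

*(b) if $\theta_t\ge5\alpha\rho_t$, then $\|\beta_{t+1}-\beta^\circ\|_\Sigma^2+r^2\le(1-\alpha^2)\big(\|\beta_t-\beta^\circ\|_\Sigma^2+r^2\big)$.*

Progress is measured towards $\beta^\circ$ rather than $\beta^*$ so that the noise is not paid for twice. The proof uses three lemmas, on the norm, the margin and the inner problem.

**Lemma 5.** *For all $v$, $\|v\|_\Sigma\le\|v\|_{\rm f}\le L\|v\|_\Sigma$. Moreover, $\|\frac1n\sum_ix_ix_i^\top\|\le b^2$ and $\sqrt{\lambda_1}\le b\le L\sqrt{\lambda_1}$.*

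**Lemma 6.** *There is $\beta^\circ$ with $\|\beta^\circ-\beta^*\|_\Sigma\le2r$ such that the following hold at every $\beta$, with $\Delta=\beta^*-\beta$ and $\rho=\rho(\beta)$:*

*(i) $a\le3200\sqrt{\lambda_1}\,\rho/\tau$;*

*(ii) $\mathsf M_\beta(\Delta)\ge\|\Delta\|_\Sigma(\|\Delta\|_\Sigma-r-2\alpha\rho)$;*

*(iii) $\mathsf M_\beta(v)\le\langle\beta^\circ-\beta,v\rangle_\Sigma+2\alpha\rho\|v\|_\Sigma$ for all $v$.*

**Lemma 7.** *In time $\tilde O(\sqrt{\bar\kappa}(K+d)d)$, one can compute $v$ with $\|v\|_{\rm f}\le1$, $\mathsf M_\beta(v)\ge0$ and $\mathsf M^*_\beta\le4\mathsf M_\beta(v)+\alpha\rho(\beta)$.*

*Proof of Theorem 2.* Let $\Delta=\beta^*-\beta_t$. By Lemma 5, $\mathsf M_{\beta_t}(\Delta)\le L\mathsf M^*_{\beta_t}\|\Delta\|_\Sigma$. Lemmas 6(ii) and 7 then give
$$\|\Delta\|_\Sigma\le r+2\alpha\rho_t+L(4\theta_t+\alpha\rho_t).$$
This implies (a), since $\|\Delta\|_\Sigma=\rho_t-r$.

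For (b), let $e_t=\|\beta_t-\beta^\circ\|_\Sigma$. Since $\|v_t\|_\Sigma\le1$, Lemma 6(iii) gives $\langle\beta^\circ-\beta_t,v_t\rangle_\Sigma\ge\theta_t-2\alpha\rho_t$. Hence
$$e_{t+1}^2\le e_t^2-\theta_t(\theta_t-4\alpha\rho_t)\le e_t^2-5\alpha^2\rho_t^2.$$
Finally, $e_t\le2\rho_t$ and $r\le\rho_t$, so $5\rho_t^2\ge e_t^2+r^2$. ∎

*Proof of Theorem 1.* The three events hold and all filters succeed, except with probability at most $4e^{-3s}+\delta/3\le\delta$.

If $\theta_t\ge5\alpha\rho_t$ for all $t<T$, then (b) gives $r^2\le e^{-\alpha^2T}(\|\beta^*\|_\Sigma+3r)^2$. As $r\ge\sigma/N$, this contradicts the choice of $T$. So $\theta_t<5\alpha\rho_t$ for some $t<T$. For this $t$, (a) gives $(1-23L\alpha)\rho_t\le2r$. Thus $\rho_t\le4r$ and $\theta_t\le20\alpha r$.

The returned iterate has a step at least as small. By (a) again,
$$\rho(\hat\beta)\le\frac{2+80L\alpha}{1-3L\alpha}\,r\le(2+\eta/10)\,r.$$
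Therefore $\|\hat\beta-\beta^*\|_\Sigma\le(1+\eta/10)r$, and the bound follows from $mK\ge(1-1/B)N$. Forming the $Z_k$ costs $O(Nd)$. Lemmas 4 and 7 account for the rest of the running time. ∎

## 4 The role of the condition number

### 4.1 Which condition number?

The events $\mathcal A,\mathcal B,\mathcal E$ and the spectrum of $\Gamma$ are unchanged by invertible linear transformations of the covariates. So we may run Algorithm 1 on $S^{-1/2}\tilde X_i$ for any positive definite $S$, even one computed from the same data. Then $\kappa$ becomes the condition number of $S^{-1/2}\Sigma S^{-1/2}$. Only the $Z_k$, the $x_i$ and the iterate have to be transformed, at cost $O((K+d)d^2)$ per iteration.

**Theorem 3.** *Grant Setting 1. There is $C_1=C_1(p,\gamma)$ such that, if $1\le j<d$ and $N\ge C_1j(d+s)$, a deterministic polynomial-time procedure computes a matrix $S$ with the following property. With probability at least $1-\delta$, $S$ is positive definite and $S^{-1/2}\Sigma S^{-1/2}$ has condition number at most $C_1\lambda_{j+1}/\lambda_d$.*

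Here we count an eigendecomposition as a polynomial-time operation. Under this sample size condition, (2) holds with probability $1-2\delta$ with $\lambda_{j+1}/\lambda_d$ in place of $\kappa$ and a larger $C$. For example, suppose $\Sigma$ is a well-conditioned matrix plus a positive semidefinite matrix of bounded rank and arbitrary size. Then the rate $\sigma^2(d+s)/N$ is reached as soon as $N\gtrsim d+s$.

### 4.2 Can it be removed?

For Gaussian design, [1] proves a statistical query lower bound of order $\kappa\varepsilon$, which is informative when $\varepsilon\gtrsim1/\log d$. For large $\kappa\varepsilon$, it also proves a low-degree bound up to about $\min\{d\varepsilon^2\kappa^2,\varepsilon^2d^2\}$ observations. In Setting 1, a simpler instance covers both regimes up to $\varepsilon^2d^2$ observations. It follows the moment matching of [1, 11, 15] and the computation of [21].

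**Theorem 4.** *Let $d,\kappa\ge2$, $\varepsilon\in(0,1/2)$ and $\vartheta=\min\{1,\sqrt{\kappa\varepsilon}/2\}$. There are laws $P_0$ and $P_v,Q_v$, indexed by $v\in\{\pm d^{-1/2}\}^d$, with the following properties.*

- *$P_0$ and $P_v$ satisfy Setting 1 with $p=4$ and $\gamma=\sqrt3$.*
- *Under $P_0$, $\Sigma=\Gamma=I$ and $\beta^*=0$.*
- *Under $P_v$, $\Sigma=I-(1-1/\kappa)vv^\top$, $\Gamma=(1-\vartheta^2)I$ and $\|\beta^*\|_\Sigma=\vartheta$.*

*Let $\mathbb P_0=P_0^{\otimes N}$, and let $\mathbb P_1$ be the average over $v$ of $((1-\varepsilon)P_v+\varepsilon Q_v)^{\otimes N}$. For a universal constant $C$, if $d\le N\le\varepsilon^2d^2/(CD^2)$, then every polynomial $f$ of degree at most $D$ satisfies*
$$(\mathbb E_1f-\mathbb E_0f)^2\le\frac{CND^2}{\varepsilon^2d^2}\operatorname{Var}_0f.$$

An estimator with excess risk below $\vartheta^2/4$ would separate the two hypotheses, by comparing $\|\hat\beta\|_2$ with $\vartheta/2$. When $\kappa\varepsilon\ge4$, the regression under $P_v$ is even noiseless. This is evidence that, for $N\ll\varepsilon^2d^2$, efficient algorithms need both the term $\sigma^2\kappa|\mathcal O|/N$ and the condition $N\gtrsim\kappa|\mathcal O|$ in (2). It is a statement about low-degree tests, not an unconditional hardness result.

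## 5 Conclusion

Fast subgaussian regression does not require knowledge of $\Sigma$. Its condition number need only multiply the number of outliers and $\log(1/\delta)$, both in the rate and in the sample size.

Some limitations remain. Our constants are very large, and we report no experiments. Choosing $K$ requires a bound on $\kappa s$. We prove no lower bound for the factor $\kappa$ in front of $\log(1/\delta)$, and we do not claim that the constant $12$ is sharp.

## 6 Proofs

### 6.1 Stochastic proofs

We use symmetrization, the contraction principle and the Donsker–Varadhan formula [3], together with three classical results.

- **Convex distance [27].** For a product measure and a set $\Omega$, let $d_T(x,\Omega)$ be the smallest Euclidean norm in the convex hull of the vectors $(\mathbf 1_{x_k\ne y_k})_k$, $y\in\Omega$. Then $\mathbb P(d_T>t)\le e^{-t^2/4}/\mathbb P(\Omega)$.
- **von Bahr–Esseen [28].** For independent centered $W_i$ and $1\le q\le2$, $\mathbb E|\sum W_i|^q\le2\sum\mathbb E|W_i|^q$.
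- **VC bound [3].** Over a class of sets of VC dimension $V$, the frequencies in an i.i.d. sample of size $n$ are uniformly within $C\sqrt{(V+x)/n}$ of the probabilities, with probability at least $1-e^{-x}$.

**Lemma 8.** *Let $V_1,\dots,V_M$ be i.i.d. with $H=\mathbb EV_1V_1^\top$, and let $\alpha'\in(0,1]$. With probability at least $1-e^{-3s}$, there is $h\in[0,1]^M$ with $\|h\|_2^2\le12s+4\log(2/\alpha')$ and*
$$\sup_{\|u\|_2\le1}\frac1M\sum_k(1-h_k)|\langle V_k,u\rangle|\le(1+\alpha')\Big(\sqrt{\operatorname{Tr}H/M}+12\sqrt{\|H\|}\Big).$$

*Proof.* For a finite family $z$ of vectors, let
$$F(z)=\sup_{\|u\|_2\le1}\sum_k|\langle z_k,u\rangle|=\max_{\epsilon_k=\pm1}\Big\|\sum_k\epsilon_kz_k\Big\|_2.$$
Let $P$ be a fixed orthogonal projection of rank at most $M$, and $J$ a fixed set of indices. Symmetrization and contraction, with random signs $\epsilon_k$, give
$$\mathbb EF((PV_k)_{k\in J})\le M\sqrt{\|H\|}+2\,\mathbb E\Big\|\sum_{k\in J}\epsilon_kPV_k\Big\|_2\le3M\sqrt{\|H\|},\tag{3}$$
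because $\operatorname{Tr}(PH)\le M\|H\|$.

Now let $J$ be a uniformly random subset of the indices, and let $P_J$ project on the span of $(V_k)_{k\notin J}$. For any signs,
$$\Big\|\sum_k\epsilon_kV_k\Big\|_2^2=\sum_k\|V_k\|_2^2+4\,\mathbb E_J\Big\langle\sum_{k\in J}\epsilon_kP_JV_k,\sum_{k\notin J}\epsilon_kV_k\Big\rangle.$$
The inner product is at most $F((P_JV_k)_{k\in J})\,F((V_k)_{k\notin J})$. Maximize over the signs, and apply (3) conditionally on $J$ and $(V_k)_{k\notin J}$. This gives
$$\mathbb EF(V)^2\le M\operatorname{Tr}H+12M\sqrt{\|H\|}\,\mathbb EF(V).$$
Hence $\mathbb EF(V)\le F_0:=\sqrt{M\operatorname{Tr}H}+12M\sqrt{\|H\|}$.

By Markov's inequality, $\Omega=\{F\le(1+\alpha')F_0\}$ has probability at least $\alpha'/2$. So $d_T(V,\Omega)^2\le12s+4\log(2/\alpha')$ with probability at least $1-e^{-3s}$. Let $h$ attain this distance. Then $h_k=\sum_l\pi_l\mathbf 1\{V_k\ne y_k^l\}$ for some $y^l\in\Omega$ and convex weights $\pi_l$. For $\|u\|_2\le1$,
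$$\sum_k(1-h_k)|\langle V_k,u\rangle|=\sum_l\pi_l\sum_{k:\,V_k=y^l_k}|\langle y_k^l,u\rangle|\le(1+\alpha')F_0.\qquad∎$$

The next lemma is the usual PAC-Bayesian bound with Gaussian smoothing.

**Lemma 9.** *Let $f_1,\dots,f_M$ be i.i.d., jointly measurable random functions from a Euclidean space to $[0,1]$, with mean $\bar f$. Let $g\sim\mathcal N(0,I/q)$. With probability at least $1-e^{-x}$, for all $z$,*
$$\sum_k\mathbb E_gf_k(z+g)\le2M\,\mathbb E_g\bar f(z+g)+q\|z\|_2^2/2+x.$$

*Proof.* Since $e^y\le1+2y$ on $[0,1]$, the variable $\mathbb E_g\exp(\sum_kf_k(g)-2M\bar f(g))$ has mean at most $1$. It is therefore at most $e^x$ with probability at least $1-e^{-x}$. Conclude by the Donsker–Varadhan formula, as the Kullback divergence of the law of $z+g$ from that of $g$ is $q\|z\|_2^2/2$. ∎

*Proof of Lemma 1.* Since $\mathbb E\xi X=0$, the vectors $\Sigma^{-1/2}U_k$ have second moment $\Gamma/m$. Apply Lemma 8 with $\alpha'=\alpha$. Then raise $h$ to $1$ on the corrupted blocks, which adds at most $s$ to $\|h\|_2^2$. ∎

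*Proof of Lemma 2.* We may assume $\Sigma=I$. Let $Q_k=\Sigma_k-I$. For fixed $u,v$, the variable $\langle u,X\rangle\langle v,X\rangle$ has $L_{p/2}$ norm at most $\gamma\|u\|_2\|v\|_2$. The von Bahr–Esseen inequality gives
$$\mathbb E|u^\top Q_kv|\le4\gamma m^{2/p-1}\|u\|_2\|v\|_2.\tag{4}$$
Apply Lemma 9 to $f_k(u,v)=\mathbf 1\{|u^\top Q_kv|>\tau\}$, with $x=q=\tau K/64\ge3s$ and perturbation $(g,g')$. By symmetry of $g$ and then of $g'$, we have $|(u+g)^\top Q_k(v+g')|\ge|u^\top Q_kv|$ with probability at least $1/4$.

For unit $u,v$, we also have $\mathbb E\|u+g\|_2\|v+g'\|_2\le1+d/q$. By (4) and Markov's inequality, simultaneously for all unit $u,v$,
$$\frac1K\sum_kf_k(u,v)\le\frac{32\gamma}{\tau}\,m^{2/p-1}\Big(1+\frac{64d}{\tau K}\Big)+\frac\tau8.$$
As $m\ge N/(2K)$, condition (1) gives
$$m^{2/p-1}\le2B^{2/p-1},\qquad m^{2/p-1}\frac dK\le2\,\frac dN\Big(\frac NK\Big)^{2/p}\le2B^{-2/p}.$$
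So the average is at most $\tau/4$ for large $B$. In addition, at most $s\le\tau K/4$ blocks are corrupted. ∎

*Proof of Lemma 3.* If $\|u\|_\Sigma=1$, Hölder's inequality gives $1\le\frac14+\gamma\,\mathbb P(|\langle X,u\rangle|\ge\frac12)^{1-2/p}$. So this probability is at least $4c_0$. The sets $\{x:|\langle x,u\rangle|\ge\frac12\}$ form a class of VC dimension $O(d)$. When $n\ge C(d+s)/c_0^2$, each of them with $\|u\|_\Sigma=1$ therefore contains at least $3c_0n$ clean points, with probability at least $1-e^{-3s}$. Removing $s\le c_0n$ outliers proves (a).

For (b), apply Lemma 8 to $\Sigma^{-1/2}X_i$ with $\alpha'=1$, use $n\ge d$, and raise the resulting vector to $1$ on the outliers. ∎

### 6.2 Algorithmic proofs

We first pass from bounds in each direction to a spectral bound on a large subset. The argument, Gaussian rounding followed by duality, comes from [10, 13].

**Lemma 10.** *Let $z_1,\dots,z_M\in\mathbb R^d$ and $\chi,\Lambda,q,R>0$.*

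*(a) If $\sum_k\min\{\langle z_k,u\rangle^2,\chi\}\le\Lambda$ for all unit $u$, there is a set $G$ with $|G^c|\le4\Lambda/\chi$ and $\sum_{k\in G}z_kz_k^\top\preceq256\Lambda I$.*

*(b) If, for all unit $u$, at most $q$ indices have $|\langle z_k,u\rangle|>R$, there is a set $G$ with $|G^c|\le8q$ and $\sum_{k\in G}z_kz_k^\top\preceq512MR^2I$.*

*Proof.* Let $P\succeq0$ have trace $1$, and let $g\sim\mathcal N(0,P)$. For each $k$, the event $\langle z_k,g\rangle^2\ge z_k^\top Pz_k/4$ has probability at least $0.6$. Also $\mathbb P(\|g\|_2^2>16)\le1/16$. Averaging the hypothesis of (a) over $u=g/\|g\|_2$ gives
$$\sum_k\min\{z_k^\top Pz_k/64,\chi\}\le2\Lambda.$$
So the weights $w_k=\mathbf 1\{z_k^\top Pz_k\le64\chi\}$ satisfy $\sum(1-w_k)\le2\Lambda/\chi$ and $\sum w_kz_k^\top Pz_k\le128\Lambda$. By the minimax theorem, a single $w\in[0,1]^M$ satisfies both inequalities for all $P$. Take $G=\{k:w_k\ge1/2\}$.

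Part (b) follows with $\chi=MR^2/q$ and $\Lambda=2MR^2$. ∎

*Proof of Lemma 4.* We use the notation of the Appendix, and put $\zeta_k=z_k^\top A^{\nu-1}z_k$. By the chi-square tail bound and a union bound, with probability at least $1-\delta'$ we have $\zeta_k/2\le\hat\zeta_k\le2\zeta_k$ for all $k$ and in all rounds. Then
$$\tfrac12\operatorname{Tr}A^\nu\le\Phi\le2\operatorname{Tr}A^\nu,\qquad \|A\|\le Ma^2\le(4d)^{1/\nu}\|A\|\le2\|A\|.$$
Together with the test in step 5, this proves the first claim. Each row of $\Pi A^{(\nu-1)/2}$ costs $O(\nu Md)$, which gives the running time.

For the second claim, Lemma 10(b) provides $G$ with $|G^c|\le q$ and $\sum_Gz_kz_k^\top\preceq\Lambda I$, where $\Lambda=512MR^2$. It suffices to show that the final $A$ has norm at most $128\Lambda$, since then $a^2\le256\cdot512R^2\le(400R)^2$. Suppose not. As $A$ decreases, $\|A\|>128\Lambda$ in every round.

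Hölder's inequality gives $\operatorname{Tr}A^{\nu-1}\le d^{1/\nu}(\operatorname{Tr}A^\nu)^{1-1/\nu}\le4\Phi/\|A\|$. Hence
$$\sum_Gw_k\hat\zeta_k\le2\Lambda\operatorname{Tr}A^{\nu-1}\le\Phi/16.$$
An update thus removes mass at most $t\Phi/16$ from $G$. In total it removes
$$\sum_kw_k\min\{1,t\hat\zeta_k\}\ge t\sum_kw_k'\hat\zeta_k=t\Phi/8.$$
So at least half of the mass removed by updates comes from $G^c$. Including step 1, the removed mass never exceeds $3q$. All $\nu\lceil\log_2M\rceil$ updates are therefore carried out.

Let $A'\preceq A$ be the matrix after an update, with eigenpairs $(\mu_l,e_l)$. Jensen's inequality gives $e_l^\top A^{\nu-1}e_l\ge(e_l^\top Ae_l)^{\nu-1}\ge\mu_l^{\nu-1}$. Thus
$$\operatorname{Tr}A'^\nu\le\operatorname{Tr}(A^{\nu-1}A')=\sum_kw'_k\zeta_k\le\Phi/4\le\tfrac12\operatorname{Tr}A^\nu.$$
One of the $\lfloor q\rfloor+1$ longest vectors is indexed by $G$. So every vector kept in step 1 has squared norm at most $\Lambda$, and initially $\operatorname{Tr}A^\nu\le(M\Lambda)^\nu$. After all the updates, $\|A\|\le\Lambda$, a contradiction. ∎

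*Proof of Lemma 5.* The filter removes mass at most $c_0n$. So the indices of Lemma 3(a) keep mass at least $c_0n$, which gives $\|v\|_{\rm f}\ge\|v\|_\Sigma$. The matrix bound follows from $\omega_i^2\le\omega_i$. It implies $\|v\|_\Sigma\le\|v\|_{\rm f}\le b\|v\|_2$, so $b\ge\sqrt{\lambda_1}$.

Let $\|u\|_2=1$ and $R=2500\sqrt{\lambda_1}/c_0$. At most $64s\le c_0n/48$ indices have $h_i'>1/2$. By Lemma 3(b), at most $52n\sqrt{\lambda_1}/R\le c_0n/48$ of the others have $|\langle\tilde X_i,u\rangle|>R$. Lemma 4 gives $a_0\le400R$, that is, $b\le L\sqrt{\lambda_1}$.

Finally, split each term of $\|v\|_{\rm f}$ with weights $1-h'_i$ and $h'_i$. Lemma 3(b) and the Cauchy–Schwarz inequality give
$$\|v\|_{\rm f}\le\frac{52}{c_0}\|v\|_\Sigma+4\sqrt{\frac sn}\,b\|v\|_2\le\Big(\frac{52}{c_0}+4L\sqrt{\frac{\kappa s}n}\Big)\|v\|_\Sigma\le L\|v\|_\Sigma.\qquad∎$$

*Proof of Lemma 6.* Since $K\ge B\kappa s$, for large $B$ we have
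$$\kappa\|h\|_2^2\le(\tau^2/3200)^2K.\tag{5}$$
In particular, $\sum h_k\le\tau K$, and at most $\tau K/4$ blocks have $h_k>1/2$. By Lemma 1,
$$\frac1K\sum_{k:\,h_k\le1/2}|\langle U_k,u\rangle|\le2r\|u\|_\Sigma.\tag{6}$$

(i) Let $\|u\|_\Sigma\le1$. Discard the blocks with $h_k>1/2$ and those that are not regular for $(u,\Delta)$. By (6), at most $\tau K/4$ of the remaining blocks have $|\langle U_k,u\rangle|>8r/\tau$. So all but $\tau K$ blocks satisfy
$$|\langle Z_k,u\rangle|\le8r/\tau+2\|\Delta\|_\Sigma\le8\rho/\tau.$$
Apply Lemma 4 with $R=8\sqrt{\lambda_1}\rho/\tau$.

(ii) Let $y$ be feasible in the definition of the margin. As $h_k=1$ on corrupted blocks,
$$\sum_ky_k\langle Z_k,\Delta\rangle=\sum_ky_k(1-h_k)\Delta^\top\Sigma_k\Delta+\sum_ky_k(1-h_k)\langle U_k,\Delta\rangle+\sum_ky_kh_k\langle Z_k,\Delta\rangle.$$
The terms of the first sum are nonnegative, so we may keep only the blocks regular for $(\Delta,\Delta)$. Their coefficients add up to at least $(1-\alpha-26\tau)K$. The first sum is thus at least $(1-\alpha-27\tau)K\|\Delta\|_\Sigma^2$.

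By Lemma 1, the second sum is at least $-Kr\|\Delta\|_\Sigma$. By Cauchy–Schwarz, (i) and (5), the third has absolute value at most
$$\|h\|_2\sqrt K\,a\,\|\Delta\|_2\le\|h\|_2\sqrt{\kappa K}\,\frac{3200\rho}\tau\,\|\Delta\|_\Sigma\le K\tau\rho\|\Delta\|_\Sigma.$$
Since $28\tau\le\alpha$, (ii) follows.

(iii) Apply Lemma 10(b) to the vectors $\mathbf 1\{h_k\le1/2\}\Sigma^{-1/2}U_k$. By (6), we may take $q=\alpha K/16$ and $R=32r/\alpha$. After also removing the blocks with $h_k>1/2$, we get a set $G$, independent of $\beta$, with
$$|G^c|\le\frac{\alpha K}2+\frac{\tau K}4,\qquad \frac1K\sum_G\langle U_k,v\rangle^2\le\Big(\frac{1000r}\alpha\Big)^2\|v\|_\Sigma^2.$$
Define $\beta^\circ=\beta^*+\frac1K\Sigma^{-1}\sum_GU_k$. By (6), $\|\beta^\circ-\beta^*\|_\Sigma\le2r$.

Given $v$, set $y_k=w_k$ if $k\in G$ is regular for $(v,\Delta)$, and $y_k=0$ otherwise. This $y$ is feasible, and its total mass lies between $(1-\alpha-24\tau)K$ and $K$. Therefore
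$$\frac1K\sum_ky_kv^\top\Sigma_k\Delta\le\langle\Delta,v\rangle_\Sigma+(\alpha+25\tau)\|\Delta\|_\Sigma\|v\|_\Sigma.$$
Also $\sum_G(1-y_k)\le25\tau K$, so Cauchy–Schwarz gives
$$\frac1K\sum_ky_k\langle U_k,v\rangle\le\langle\beta^\circ-\beta^*,v\rangle_\Sigma+5\sqrt\tau\,\frac{1000r}\alpha\|v\|_\Sigma.$$
The last term equals $\alpha r\|v\|_\Sigma/2$. Adding the two inequalities proves (iii). ∎

*Proof of Lemma 7.* We use the mirror-prox method [23]. Suppose two compact convex sets lie in centered Euclidean balls of radii $R$ and $R'$, and a matrix $H$ has norm at most a known $\Lambda$. In $O(1+\Lambda RR'/e)$ iterations, the method finds $v$ in the first set that maximizes $\min_y\langle y,Hv\rangle$ up to an additive error $e$, where $y$ ranges over the second set. Each iteration uses $O(1)$ products with $H$ and $H^\top$, and $O(1)$ Euclidean projections.

If $a=0$, the margin vanishes and we return $0$. Otherwise put
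$$R=\frac{L\sqrt{\bar\kappa}}b,\qquad \mu_0=\frac{\alpha\tau a}{6400\,b}.$$
By Lemma 5, $R\ge\lambda_d^{-1/2}$, so the Euclidean ball of radius $R$ contains the unit ball of $\|\cdot\|_{\rm f}$. Hence $\mathsf M^*_\beta\le aR$. By Lemmas 5 and 6(i), $2\mu_0\le\alpha\rho(\beta)$.

There are $O(\log(2\bar\kappa))$ values $\mu=2^i\mu_0\le aR$ with $i\ge0$. For each, maximize $\mathsf M_\beta(v)-\mu\|v\|_{\rm f}$ over $\|v\|_2\le R$, up to an error $\mu/2$. This problem has the form above. The rows of $H$ are $w_kZ_k^\top/\sqrt K$ and $\mu x_i^\top/\sqrt n$, and $y=(t/\sqrt K,z/\sqrt n)$ with
$$t\in[0,1]^K,\qquad \sum_kw_k(1-t_k)\le\alpha K,\qquad z\in[-1,1]^n.$$
Here $R'=\sqrt2$, $\|H\|\le a+\mu b$, and the projections are computed by sorting. So $O(aR/\mu_0+bR)=O(\sqrt{\bar\kappa})$ iterations suffice, each of cost $\tilde O(nd)$.

Normalize the nonzero outputs in $\|\cdot\|_{\rm f}$. Among them and $0$, return a vector of largest margin. If $\mathsf M^*_\beta<2\mu_0$, the claim is immediate. Otherwise, some $\mu$ of the grid lies in $(\mathsf M_\beta^*/4,\mathsf M_\beta^*/2]$. For this $\mu$ the optimum is at least $\mathsf M^*_\beta-\mu\ge\mu$, so the output satisfies $\mathsf M_\beta(v)>\mu\|v\|_{\rm f}$. After normalization, its margin exceeds $\mathsf M^*_\beta/4$. ∎

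### 6.3 Proofs for Section 4

*Proof of Theorem 3.* Let $\chi=N/(d+s)$. Apply Lemma 9 to $f_i(z)=\min\{\langle\Sigma^{-1/2}X_i,z\rangle^2/\chi,1\}$, with $g\sim\mathcal N(0,I/d)$ and $x=3s$. For unit $u$, we have $\mathbb E_g\bar f(u+g)\le2/\chi$ and, by symmetry, $\mathbb E_gf_i(u+g)\ge f_i(u)/2$. Hence $\sum_if_i(u)\le14(d+s)$.

Lemma 10(a), with $\Lambda=14N$, now gives a set $G$ disjoint from $\mathcal O$ such that
$$|G^c|\le q:=57(d+s),\qquad \frac1N\sum_GX_iX_i^\top\preceq C_0\Sigma,\qquad C_0=3584.$$
For $w\in[0,1]^N$, write $A(w)=\frac1N\sum w_i\tilde X_i\tilde X_i^\top$. The proof of Lemma 3(a), with $n=N$, shows that $A(w)\succeq c_1\Sigma$ whenever $\sum(1-w_i)\le c_0N$, where $c_1=c_0/4$. Both facts hold together with probability at least $1-2e^{-3s}\ge1-\delta$. Choose $C_1$ large enough that $3q+8C_0jq/c_1\le c_0N$.

*Step 1: locating the large eigenvalues.* If $4j\ge d$, take $V=\mathbb R^d$ and $\hat\lambda=0$. Otherwise start from $w=\mathbf 1$ and repeat the following. Let $(\mu_l,e_l)$ be the eigenpairs of $A(w)$ in decreasing order, and let $H=\sum_{l\le4j}e_le_l^\top/\mu_l$. Multiply each $w_i$ by $1-t\tilde X_i^\top H\tilde X_i$, with the largest $t$ that keeps the weights nonnegative and the total removed mass at most $3q$. Stop when that mass equals $3q$. Every round but the last sets a new weight to zero, so there are at most $3q+1$ rounds.

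For the final matrix, let $V=\operatorname{span}(e_1,\dots,e_{4j})$ and $\hat\lambda=\mu_{4j}$. Then
$$c_1\|z\|_\Sigma^2\le\hat\lambda\|z\|_2^2\qquad\text{for }z\in V^\perp.\tag{7}$$
We claim that $\hat\lambda\le4C_0\lambda_{j+1}$. If not, $\mu_{4j}>4C_0\lambda_{j+1}$ in every round. Let $A_G$ be the contribution of $G$ to $A(w)$. The matrix $H^{1/2}A_GH^{1/2}$ has rank at most $4j$ and norm at most $1$. Its $(j+1)$-th eigenvalue is at most $\|H\|C_0\lambda_{j+1}\le1/4$. So $\operatorname{Tr}(HA_G)\le2j=\frac12\operatorname{Tr}(HA(w))$. At least half of the removed mass then comes from $G^c$, which is impossible since $|G^c|<3q/2$.

*Step 2: estimating $\Sigma$ on $V$.* Let $P$ project on $V$. Put $z_i=P\tilde X_i$, $\Sigma_V=P\Sigma P$ and $A_J=\frac1N\sum_{i\in J}z_iz_i^\top$, viewed as operators on $V$. Start from $J=\{1,\dots,N\}$, and delete, one at a time, any index with $z_i^\top A_J^{-1}z_i>N/(2q)$.

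While at most $c_0N$ indices have been deleted, $A_J\succeq c_1\Sigma_V$. The next deleted index then satisfies $z_i^\top\Sigma_V^{-1}z_i>c_1N/(2q)$. Since $\sum_Gz_i^\top\Sigma_V^{-1}z_i\le4jC_0N$, at most $q+8C_0jq/c_1\le c_0N$ indices have this property. By induction, $A_J\succeq c_1\Sigma_V$ throughout.

At the end, $z_iz_i^\top\preceq\frac N{2q}A_J$ for all $i\in J$. So $A_J\preceq C_0\Sigma_V+A_J/2$, that is, $A_J\preceq2C_0\Sigma_V$.

*Step 3: the matrix $S$.* Let $S$ act as $A_J$ on $V$ and as $\hat\lambda I$ on $V^\perp$. Decomposing $u$ along $V$ and $V^\perp$ and using (7), we get
$$\frac{c_1}2\|u\|_\Sigma^2\le u^\top Su\le4C_0\|u\|_\Sigma^2+\Big(\frac{4C_0}{c_1}+1\Big)\hat\lambda\|u\|_2^2.$$
It remains to note that $\hat\lambda\|u\|_2^2\le4C_0(\lambda_{j+1}/\lambda_d)\|u\|_\Sigma^2$. ∎

*Proof of Theorem 4.* In all the laws, $Y$ is a uniform sign and $X=YW$, with $W$ independent of $Y$. Under $P_0$, $W$ is standard Gaussian. Under $P_v$ and $Q_v$, $W=tv+g$, where $g\sim\mathcal N(0,I-vv^\top)$ is independent of the scalar $t$.

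Under $P_v$, let $t=\pm\kappa^{-1/2}$ with probabilities $(1\pm\vartheta)/2$. Then $\beta^*=\vartheta\sqrt\kappa\,v$ and $\xi=Y(1-\vartheta\sqrt\kappa\,t)$. The formulas for $\Sigma$ and $\Gamma$ follow, since $\kappa t^2=1$. Every marginal of $X$ is a scaled sign plus an independent Gaussian, so its kurtosis is at most $3$.

Let $\mu=\vartheta/\sqrt\kappa\le\sqrt\varepsilon/2$. Under $Q_v$, give $t$ the two-point law whose first three moments are
$$m_1=-\frac{(1-\varepsilon)\mu}\varepsilon,\qquad m_2=\frac{1-(1-\varepsilon)/\kappa}\varepsilon,\qquad m_3=\frac{m_1}\kappa.$$
A two-point law can have any mean, positive variance and third moment. Here the three moments of $\sqrt\varepsilon\,t$ are bounded by $1$, and its variance is at least $1/4$. So the law exists, and its atoms are $O(\varepsilon^{-1/2})$.

In the mixture, $t$ has first three moments $0,1,0$. Let $\psi_k$ be the normalized Hermite polynomials, and let $a_k=\mathbb E\psi_k(t)$. Then $a_1=a_2=a_3=0$. Moreover, $|\psi_k(t)|\le C^k(1+|t|^k)$ and $\mathbb E|t|^k\le(C/\sqrt\varepsilon)^{k-2}$. So $a_k^2\le C_2^k\varepsilon^{2-k}$ for $k\ge4$, with $C_2$ universal.

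Averaging $f$ over the signs $Y_i$, with the $W_i$ fixed, preserves both means and does not increase the variance or the degree. So we may assume that $f$ depends only on the $W_i$. Given $v$, the Hermite coefficients of order $k$ of the law of $W$ form the tensor $a_kv^{\otimes k}$. Expanding $f$ in the Hermite basis and using Cauchy–Schwarz gives
$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0f\sum_{1\le k_1+\dots+k_N\le D}\mathbb E\langle v,v'\rangle^{k_1+\dots+k_N}\prod_ia_{k_i}^2,$$
where $v'$ is an independent copy of $v$. For $l\le D$, Khintchine's inequality gives $0\le\mathbb E\langle v,v'\rangle^l\le(D/d)^{l/2}$. The sum is therefore at most $(1+x)^N-1$, where
$$x=\varepsilon^2\sum_{k\ge4}\Big(\frac{C_2}\varepsilon\sqrt{\frac Dd}\Big)^k\le\frac{2C_2^4D^2}{\varepsilon^2d^2}.$$
The last step uses $\varepsilon^2d\ge CD^2$, which follows from $N\ge d$. For large $C$ we have $Nx\le1$, and so $(1+x)^N-1\le2Nx$. ∎

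## Appendix

Let $k_0=\lceil C\log(2Md/\delta')\rceil$ for a large universal constant $C$. If $k_0\ge d$, take $\Pi=I$. Otherwise, $\Pi$ is a $k_0\times d$ matrix with independent $\mathcal N(0,1/k_0)$ entries, drawn afresh in each round.

> **Algorithm 2: $\mathtt{Filter}(z_1,\dots,z_M;\varphi)$.**
> 1. Let $q=8\varphi M$, and let $\nu$ be the smallest odd integer with $\nu\ge\log_2(4d)$. Set $w_k=0$ for the $\lfloor q\rfloor$ longest vectors, and $w_k=1$ for the others.
> 2. With $A=\sum_kw_kz_kz_k^\top$, used only through matrix–vector products, compute $\hat\zeta_k=\|\Pi A^{(\nu-1)/2}z_k\|_2^2$, $\ \Phi=\sum_kw_k\hat\zeta_k$ and $a=(2\Phi)^{1/(2\nu)}/\sqrt M$.
> 3. If $\Phi=0$, or if $\nu\lceil\log_2M\rceil$ updates have been made, return $(w,a)$.
> 4. By sorting, find $t>0$ such that $w_k'=w_k(1-t\hat\zeta_k)_+$ satisfies $\sum_kw_k'\hat\zeta_k=\Phi/8$.
> 5. If $\sum_k(1-w'_k)>3q$, return $(w,a)$. Otherwise update $w\leftarrow w'$ and go to step 2.
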